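# Convergence of the Majorization Method for Nonmetric Scaling of Random Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard algorithm for nonmetric multidimensional scaling alternates Guttman transforms with monotone regressions. We study it, with equal weights, when the data are the complete rank order of the distances between $n$ random points. The points are drawn from a density bounded above and below on a bounded convex set of known dimension $p\ge2$. The start must be within a fixed distance of the points, and we construct such a start from the rank order. We prove that, with probability tending to one, the algorithm converges to a global minimum with zero stress. There are three stages, which we describe up to logarithmic factors. The error first falls geometrically to $n^{-2}$, with a rate bounded away from one uniformly in $n$. Halving an error $t$ then takes $1/(n^2t)$ iterations in the worst case, until the error is $n^{-3}$. Finally, unless the algorithm has terminated, convergence is linear with a rate that tends to one as $n$ grows. The limit is then a point where monotone regression changes its blocks, the case left open by de Leeuw (1988).

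**Keywords:** Nonmetric multidimensional scaling; Majorization; Monotone regression; Rate of convergence; Ordinal embedding.

## 1. Introduction

Nonmetric scaling, as developed by Shepard (1962) and Kruskal (1964), rests on two beliefs. One is that the rank order of the distances between many points determines the points. The other is that a simple iterative minimization of stress will find them.

The first belief now has a theory. Kleindessner and von Luxburg (2014) proved that configurations which fit the order perfectly are consistent. Arias-Castro (2017) bounded their error, for random points, by a multiple of $(\log n/n)^{1/p}$. Ellenberg and Jain (2019) settled the worst case for triple comparisons on the line. They also pointed out that the methods used to compute such configurations have no theoretical justification.

Less is known about the second belief. De Leeuw (1977, 1988) showed that majorization decreases the loss and approaches the stationary points, and in the later paper he derived its rate at an isolated local minimum. Ram and Sabach (2024) and de Leeuw (2024) continue this work for metric scaling. In nonmetric scaling the rate theorem needs the blocks of the monotone regression to be constant near the limit, and de Leeuw (1988, Section 8) leaves the other case open. These results do not say which stationary point is reached, or how the number of iterations depends on $n$. The recent global results of Criscitiello, McRae, Rebjock and Boumal (2025) and of Yan and Zhao (2026) are for metric data and a loss defined on squared distances. The recovery guarantees of Jain, Jamieson and Nowak (2016) need a known link between distances and response probabilities.

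In this paper we follow the unmodified nonmetric algorithm from a computable start to a global minimum, for a random model of the data. To our knowledge this has not been done before. The main results are Theorems 3 to 6. They rest on a lower bound for stress in terms of the error of the configuration, which holds whatever the blocks may be. The general question about rates at a change of blocks is treated first, in Theorem 1.

## 2. Notation and Terminology

There are $n$ objects and $N=n(n-1)/2$ pairs, denoted by $ij$ or by single letters $e,f$. All weights are $1/N$, so vectors indexed by pairs have inner product $\langle v,w\rangle=N^{-1}\sum v_ew_e$ and norm $\|v\|$. For matrices $\|\cdot\|$ is the spectral norm, and $|\cdot|$ is the root of the sum of squares.

A *configuration* is a column-centered $n\times p$ matrix $X$, with rows $x_i$ and distances $D(X)=\{d_{ij}(X)\}$. We put

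$$\eta^2(X)=\|D(X)\|^2=2|X|^2/(n-1),\tag{1}$$

and write $\langle X,Z\rangle$ for the corresponding inner product. The largest row length is $|X|_\infty$. Thus $\eta(X)/2\le|X|_\infty\le\sqrt n\,\eta(X)$.

The data are a linear order on the pairs, and $K$ is the cone of vectors that are nondecreasing in this order. The *disparities* $\Delta(X)=\{\delta_e(X)\}$ are the projection of $D(X)$ on $K$. The residual and the loss are

$$r(X)=D(X)-\Delta(X),\qquad \sigma(X)=\|r(X)\|^2,\tag{2}$$

and $S(X)=\sigma(X)/\eta^2(X)$ is the square of Kruskal's stress. Because $K$ is a convex cone,

$$\langle r(X),D(X)\rangle=\sigma(X),\qquad\langle r(X),v\rangle\le0\quad\text{for all }v\in K.\tag{3}$$

We use some standard facts about monotone regression (Barlow, Bartholomew, Bremner and Brunk 1972). It is piecewise linear and preserves non-negativity. It is nonexpansive, both in $\|\cdot\|$ and in the maximum norm. It does not change an element that is in the correct order with respect to all other elements.

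The following *model* is used everywhere except in Section 4. The set $\Omega\subset\mathbb R^p$, with $p\ge2$, is bounded, open and convex. The distribution $\mu$ on $\Omega$ has a density $\varphi$ lying between two positive constants. The points $y_1,\dots,y_n$ are drawn independently from $\mu$. Their centered configuration is $Y$, and $d=D(Y)$.

The data have *noise level* $\nu$ if $K$ contains a vector $\tilde d$ with $|\tilde d_e-d_e|\le\nu$ for all $e$. These errors may depend on the sample in any way. The data are *exact* if $\nu=0$.

To compare $X$ with $Y$, choose an orthogonal $Q$ that maximizes $\langle XQ,Y\rangle$. Then choose $s>0$ such that $Z=sXQ-Y$ is orthogonal to $Y$. We call $Y+Z$ the *aligned* version of $X$. The *error* and the *largest error* of $X$ are

$$t(X)=\eta(Z),\qquad a(X)=|Z|_\infty .$$

Thus $t(X)/\eta(Y)$ is the tangent of the smallest angle between $Y$ and any $XQ$.

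A *similarity field* is a map $y\mapsto b+(\alpha I+J)y$, with $J$ anti-symmetric. The $Z$ of an aligned configuration is orthogonal to every similarity field evaluated at the $y_i$.

The letters $c$ and $C$ denote positive constants that depend only on $\mu$, and may change from line to line. We write

$$L=\log n,\qquad g_*=L^4/n^3,\qquad\lambda(t)=\min\{1,\;n^2t/L^2\}.\tag{4}$$

*From Lemma 3 on, all statements hold for large $n$, on an event that depends only on the sample and has probability tending to one.* In particular they hold simultaneously for all starts.

## 3. Basic Algorithm

Let $u_{ij}(X)=(x_i-x_j)/d_{ij}(X)$, with $u_{ij}(X)=0$ if the points coincide, and let $u_{ij}=u_{ij}(Y)$. Define a linear map $R_X$ and its adjoint by

$$(R_XZ)_{ij}=u_{ij}(X)'(z_i-z_j),\qquad(R_X^*v)_i=\frac1n\sum_{j\ne i}v_{ij}u_{ij}(X).\tag{5}$$

Both have norm at most one. Moreover $R_XX=D(X)$ and $R_X^*D(X)=X$. The Guttman (1968) transform for the current disparities is

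$$\Gamma(X)=R_X^*\Delta(X)=X-G(X),\qquad G(X)=R_X^*r(X).\tag{6}$$

The algorithm, known as nonmetric SMACOF, normalizes the disparities before each transform. It is

$$X_{k+1}=\Phi(X_k),\qquad\Phi(X)=\Gamma(X)/\|\Delta(X)\|.\tag{7}$$

We write $t_k=t(X_k)$, $S_k=S(X_k)$ and $\varepsilon_k=\eta(X_{k+1}-X_k)$. Because $\Gamma(sXQ)=s\Gamma(X)Q$, we can omit the normalization, or align an iterate, without changing $t_k$, $S_k$ or $a(X_k)$.

The majorization inequality (de Leeuw 1988, Lemma 1) says that, for fixed non-negative disparities, a Guttman transform lowers the loss by at least the squared length of the step. A new regression can only lower it further. Hence

$$\sigma(\Gamma(X))\le\sigma(X)-\eta^2(G(X)).\tag{8}$$

We need a companion to (8) for the distance to $Y$.

**Lemma 1:** *Let $X=Y+Z$ and $q=d-R_XY$. Then, with $r$, $G$ and $\sigma$ evaluated at $X$,*

$$\langle G,Z\rangle=\sigma-\langle r,d-q\rangle\ge\sigma-\sqrt\sigma\,(\|q\|+\nu),\tag{9a}$$

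$$\eta^2(\Gamma(X)-Y)\le\eta^2(Z)-2\langle G,Z\rangle+\sigma.\tag{9b}$$

*Proof:* We have $R_XZ=D(X)-(d-q)$, which with (3) gives the equality. The inequality in (9a) follows from $\langle r,\tilde d\rangle\le0$. For (9b), expand $\eta^2(Z-G)$ and use $\eta^2(G)\le\sigma$. Q.E.D.

## 4. Derivatives at a Change of Blocks

In this section the data are arbitrary. The map $\Phi$ need not be differentiable, so the usual theory of one-step iterations does not apply. Convexity can take its place. The argument imitates the chain of inequalities in Theorem 1 of de Leeuw (1988), applied here to the directional derivative of $\Phi$.

**Theorem 1:** *Suppose $X_k$ converges to a configuration $X_\infty$ of distinct points, and $e_k=\eta(X_k-X_\infty)$ is never zero. Then $e_{k+1}/e_k$ has a limit $\kappa\le1$. This limit is an eigenvalue of one of the finitely many linear maps that make up the directional derivative of $\Phi$ at $X_\infty$. If $\kappa<1$, then also $\varepsilon_{k+1}/\varepsilon_k\to\kappa$.*

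*Proof:* Near $X_\infty$ the map $\Phi$ is composed of smooth maps and one piecewise linear map. Thus $X_\infty$ is a fixed point, and

$$\Phi(X_\infty+Z)=X_\infty+\Psi(Z)+O(\eta^2(Z)),\tag{10}$$

where $\Psi$ is piecewise linear, Lipschitz and positively homogeneous.

Now $\Phi$ is the gradient of $F(X)=\|\Delta(X)\|$. This function is convex, because it is the maximum of $\langle v,D(X)\rangle$ over the non-negative unit vectors in $K$. By (10), the coefficient of $s^2$ in $F(X_\infty+sZ)$, for $s\downarrow0$, is $\langle\Psi(Z),Z\rangle/2$. Comparing terms in $s^2$ in

$$F(X_\infty+sW)\ge F(X_\infty+sZ)+s\langle\Phi(X_\infty+sZ),W-Z\rangle$$

gives

$$2\langle\Psi(Z),W\rangle\le\langle\Psi(Z),Z\rangle+\langle\Psi(W),W\rangle.\tag{11}$$

Put $U_k=(X_k-X_\infty)/e_k$, $\theta_k=\eta(\Psi(U_k))$ and $b_k=\langle\Psi(U_k),U_k\rangle$. Then $0\le b_k\le\theta_k$, and $e_{k+1}/e_k=\theta_k+O(e_k)$. We claim that

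$$\theta_{k+1}\ge b_{k+1}\ge\theta_k-O(\sqrt{e_k}).\tag{12}$$

This is trivial if $\theta_k<\sqrt{e_k}$. Otherwise $U_{k+1}=W+O(\sqrt{e_k})$, with $W=\Psi(U_k)/\theta_k$, and (11) gives $\langle\Psi(W),W\rangle\ge2\theta_k-b_k\ge\theta_k$.

Suppose the bounded sequence $\theta_k$ does not converge. Then it crosses some closed interval that does not contain one, from above to below, infinitely often. While it is in the interval, $e_{k+1}/e_k$ stays on one side of one and away from it. The sum of the $\sqrt{e_k}$ over a crossing is therefore at most a constant times its largest term, which tends to zero. This contradicts (12).

So $\theta_k\to\kappa$, and $\kappa\le1$ because $e_k\to0$. By (12) also $b_k\to\kappa$. Hence

$$\eta^2(\Psi(U_k)-\kappa U_k)=\theta_k^2-2\kappa b_k+\kappa^2\to0 .$$

Every accumulation point $U$ of $U_k$ thus satisfies $\Psi(U)=\kappa U$. Moreover $\varepsilon_k/e_k\to1-\kappa$, which gives the last statement. Q.E.D.

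Extending de Leeuw's term, we call $\kappa$ the *level* of the sequence. Theorem 1 assumes convergence, and it does not say how large $\kappa$ is. For these questions we return to the model.

## 5. Near Ties

A small displacement of the points can only reverse the order of distances that are nearly tied. Ellenberg and Jain (2019) count near ties to show that a point can be moved a little without being detected. We need a converse, for all displacements at once.

Since the density is bounded, for every $x\in\Omega$ and every interval $I$ we have

$$\mu\{y:|y-x|\in I\}\le C|I|.\tag{13}$$

For $g>0$ and distinct $i,j,k,l$, let $\chi_{ijkl}$ be the indicator of $|d_{ij}-d_{kl}|\le2g$. These indicators are strongly dependent. The next lemma controls them by the trace method, familiar from Füredi and Komlós (1981).

**Lemma 2:** *Let $g_*\le g\le1$ and $\ell\in\{1,2,3,4\}$. Let $F$ be a function of four points with $|F(y_1,y_2,y_3,y_4)|\le\chi_{1234}/g$. Let $\tilde F$ be $F$ minus its conditional expectation given $y_1$ and $y_\ell$. Define the $n\times n$ matrix $E$ by*

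$$E_{ij}=n^{-3}\sum\tilde F(y_{i_1},y_{i_2},y_{i_3},y_{i_4}),\tag{14}$$

*where the sum is over quadruples of distinct indices with $i_1=i$ and $i_\ell=j$. Then, for large $n$, we have $\|E\|\le CL^{-1/6}$ with probability at least $1-1/n$.*

*Proof:* By (13), $|\tilde F|\le C+\chi/g$. This bound is at most $C/g$, and its integral over any one of the four points is at most $C$.

Take $s=2\lceil L\rceil$, and expand the trace of $(EE')^{s/2}$ as a sum over cyclic sequences of $s$ quadruples. Each quadruple is linked to its neighbors through positions $1$ and $\ell$. Call its other positions *free*. If none of the free indices of some quadruple occurs in another quadruple, integration over them shows that the term has expectation zero. We discard these terms.

Describe a remaining sequence by $3s+1$ slots. The first holds the index through which the first quadruple is entered. Each quadruple in turn then fills three slots with its other indices. Call a slot *old* if its index occurs in an earlier slot. Every quadruple has a free slot whose index also occurs in some other slot. So at least $s$ slots hold repeated indices, at least $s/2$ slots are old, and at least $s/6$ quadruples have an old slot.

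Bound the expectation of a term by integrating from the last quadruple to the first. A quadruple with a new index contributes a factor $C$, and any other contributes $C/g$. Given its predecessors, a quadruple can be chosen in at most $n^3$ ways with no old slot, in at most $Csn^2$ ways with one or two, and in at most $Cs^3$ ways with three. Including the factor $n^{-3}$, the choices with an old slot have total weight at most

$$C\{s/n+s^3/(n^3g)\}\le C/L .$$

The expected trace is therefore at most $n\,C^sL^{-s/6}$. The trace is at least $\|E\|^s$, and Markov's inequality completes the proof. Q.E.D.

We apply Lemma 2 to a fixed number of functions $F$ for each power of two $g$ in $[g_*,1]$. The total probability of failure is $O(L/n)$.

**Lemma 3:**

(a) *The eigenvalues of $Y'Y/n$, and of $n^{-1}\sum_ju_{ij}u_{ij}'$ for every $i$, lie between $c$ and $C$.*

(b) *For every $i$, any interval $I$ contains at most $C(n|I|+L)$ of the $d_{ij}$.*

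(c) *Any interval $I$ contains at most $C(n^2|I|+L^2)$ of the $N$ distances.*

(d) *For every $i$ and $g\ge g_*$ we have $\sum_{jkl}\chi_{ijkl}\le Cn^3g$, and at most $Cn^3gL^2$ of the $d_{ij}$ are within $g$ of another distance.*

(e) *For all $e\ne f$ we have $d_e\ge n^{-3/2}$ and $|d_e-d_f|\ge1/(n^4Ld_e)$.*

*Proof:* Given $y_i$, the expectation of $u_{ij}u_{ij}'$ is positive definite, and it is continuous in $y_i$ on the closure of $\Omega$. Thus (a) follows from Hoeffding's inequality. Part (b) follows from (13) and Chernoff's inequality, applied to a grid of intervals of length $L/n$.

For (c), take an interval of length $L^2/n^2$, and expand the $s$th moment of the count as a sum over sequences of pairs. A pair with a new point can be chosen in at most $n^2$ ways, and contributes $C|I|$. A pair without one can be chosen in at most $2s^2$ ways. So the moment is at most $(CL^2+2s^2)^s$. With $s=\lceil3L\rceil$, the count exceeds $CL^2$ with probability at most $n^{-3}$. A grid of $O(n^2)$ such intervals gives (c).

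The first claim of (d) is Lemma 2 with $\ell=1$ and $F=\chi/g$; it is trivial for $g>1$. For the second claim we must also count near ties between pairs with a common point. By (13) their expected number in the whole sample is at most $Cn^3g$. By Markov's inequality, with probability $1-O(1/L)$ their number is at most $n^3gL^2$ for all the relevant powers of two.

Part (e) is a union bound. We have $P(d_e<s)\le Cs^2$ and, by (13), $P(|d_e-d_f|<s/d_e)\le Cs\,\mathbb E(1/d_e)\le Cs$. Q.E.D.

Two consequences will be used repeatedly. The first concerns alignment. If $\eta(W)\le c$ and $|W|_\infty\le1$, then

$$t(Y+W)\le\eta(W)\{1+C\eta^2(W)\},\qquad a(Y+W)\le|W|_\infty+C\eta(W).\tag{15}$$

The first bound holds because the sine of the angle between $Y$ and $Y+W$ is at most $\eta(W)/\eta(Y)$. For the second, the aligned displacement is $Z=Y(sQ-I)+sWQ$, with $s\le C$. So $\eta(Y(sQ-I))\le C\eta(W)$, and $\|sQ-I\|\le C\eta(W)$ by (a).

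The second concerns linearization. For $X=Y+Z$, put $z_{ij}=z_i-z_j$ and $m_e=\min\{|z_e|,\,|z_e|^2/d_e\}$. Each of the three quantities

$$q_e,\qquad d_e(X)-d_e-(R_YZ)_e,\qquad d_e\{u_e(X)-u_e\}-(I-u_eu_e')z_e\tag{16}$$

is at most $Cm_e$ in size. This is Taylor's theorem if $|z_e|\le d_e/2$, and the triangle inequality otherwise. Let $a=|Z|_\infty$. Splitting at $d_{ij}=\sqrt a$ and using (b) shows that $n^{-1}\sum_j\min\{1,2a/d_{ij}\}\le C(\sqrt a+L/n)$. Hence

$$\frac1n\sum_jm_{ij}\le Ca(\sqrt a+L/n),\qquad\|m\|^2\le C\eta^2(Z)(\sqrt a+L/n).\tag{17}$$

We next describe the average effect of the near ties. Let $x$ and $y$ be independent with distribution $\mu$, and let $u=(y-x)/|y-x|$. Let $\pi$ be the density of $|y-x|$. The density of $y-x$ is continuous, being a convolution of bounded functions with compact support. So $\pi$ is uniformly continuous on the real line. It is positive between zero and the diameter of $\Omega$.

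Define the bounded vector function

$$v(y,s)=-s^{p-1}\int_{|\theta|=1}\theta\,\varphi(y+s\theta)\,d\theta\qquad(s>0),$$

with $v(y,s)=0$ for $s\le0$. Then $\int h(|y-x|)\,u\,d\mu(x)=\int h(s)v(y,s)\,ds$ for bounded $h$. Put

$$M(y)=\int\pi(|y-x|)\,uu'\,d\mu(x),\qquad H(y,x)=\pi(|y-x|)\,uu'+2\int v(y,s)v(x,s)'\,ds,\tag{18}$$

$$(AZ)_i=M(y_i)z_i-\frac1n\sum_{j\ne i}H(y_i,y_j)z_j.\tag{19}$$

The kernel $H$ is bounded. By continuity, the eigenvalues of $M(y)$ lie between $c$ and $C$.

**Lemma 4:** *If $Y+Z$ is aligned, then $|AZ|\ge c|Z|$.*

*Proof:* Regard $M$ as a multiplication operator, and $H$ as an integral operator, on square integrable fields $z:\Omega\to\mathbb R^p$. Let $\xi=u'(z(y)-z(x))$, and let $\bar\xi(s)$ be its expectation given $|y-x|=s$. Since $2\int v(y,s)'z(y)\,d\mu(y)=\pi(s)\bar\xi(s)$, the quadratic form of $M-H$ is

$$\tfrac12\,\mathbb E\big[\pi(|y-x|)\{\xi-\bar\xi(|y-x|)\}^2\big].\tag{20}$$

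If (20) vanishes, then $(y-x)'(z(y)-z(x))$ is almost everywhere a function of $|y-x|$. Convolution of $z$ with a smooth kernel of small support preserves this property, on a slightly smaller convex set. Divide by $|y-x|^2$ and let $x\to y$. The symmetric part of the derivative of the smoothed field is then a constant multiple of $I$. The smoothed field is therefore a similarity field, and so is its limit $z$.

Let $P$ be the orthogonal projector on the similarity fields. It has a bounded kernel, and we have shown that $M-H+P$ is injective. The operator $T=M^{-1}(H-P)$ has a bounded kernel and is compact. Hence $I-T$ is invertible. Its inverse is $I+V$, where $V=T+T(I-T)^{-1}T$ also has a bounded kernel, by Cauchy-Schwarz.

Let $T_n$ and $V_n$ have off-diagonal blocks $T(y_i,y_j)/n$ and $V(y_i,y_j)/n$, and zero diagonal blocks. Consider $(I+V_n)(I-T_n)-I$. Because $V-T=VT$, each off-diagonal block is $1/n$ times the error of a sample mean of bounded terms, and has second moment $O(n^{-3})$. The diagonal blocks are $O(1/n)$. So the expected sum of squares is $O(1/n)$. Since $\|V_n\|\le C$, we get $|(I-T_n)Z|\ge c|Z|$ for all $Z$, with probability tending to one.

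Finally, alignment gives $\sum_jP(y_i,y_j)z_j=0$. Therefore

$$(AZ)_i=M(y_i)\big((I-T_n)Z\big)_i+P(y_i,y_i)z_i/n,$$

and the lemma follows. Q.E.D.

## 6. Growth of the Loss Function

**Theorem 2:** *There are constants $a_0>0$ and $C_0\ge1$ with the following property. If the data have noise level $\nu$, and $X=Y+Z$ is aligned, with $a(X)\le a_0$ and $t=t(X)\ge C_0(\nu+g_*)$, then*

$$\sigma(X)\ge c\,t^2\lambda(t)\qquad\text{and}\qquad\|q\|\le\sqrt{\sigma(X)}/8.\tag{21}$$

*Proof:* Let $g\le1$ be a power of two with $g\ge\max\{2\nu,g_*\}$. Let $\psi$ equal $1/g$ on $(g,2g]$ and zero elsewhere. For a coordinate $\alpha$, let $u_{ij}^\alpha$ be that coordinate of $u_{ij}$, and let $s_{ij}^\alpha$ be its sign. Define two matrices $A^+$ and $A^-$ by

$$(A^\pm Z)_{i\alpha}=n^{-3}\sum_{jkl}\psi\big(\pm s_{ij}^\alpha(d_{kl}-d_{ij})\big)\,u_{ij}^\alpha\,\{(R_YZ)_{ij}-(R_YZ)_{kl}\},\tag{22}$$

with $i,j,k,l$ distinct. We show that both are close to $A$, and that the order constraints bound $A^+Z$ from above and $A^-Z$ from below.

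The expression in braces is $u_{ij}'z_i-u_{ij}'z_j-u_{kl}'z_k-u_{lk}'z_l$. So, for each pair of coordinates, $A^\pm$ is a sum of four matrices of the kind treated in Lemma 2, one for each $\ell$. Replacing the summands by their conditional expectations changes $A^\pm$ by $O(L^{-1/6})$ in norm.

The resulting matrix is (19), apart from factors $1+O(1/n)$, and apart from the fact that $\pi$ and the second factor $v(x,\cdot)$ in (18) are averaged over shifts of size at most $2g$. These shifts change the kernels by an amount that tends to zero with $g$, uniformly. For $\pi$ this is uniform continuity. For $v$, (13) bounds the change by a constant times

$$\sup_x\ \sup_{|h|\le2g}\int|v(x,s+h)-v(x,s)|\,ds .$$

This tends to zero because $x\mapsto v(x,\cdot)$ is continuous into $L^1$, so that the functions $v(x,\cdot)$ lie in a compact subset of $L^1$. Consequently $E^\pm=A^\pm-A$ has norm as small as we please if $g$ is small and $n$ is large.

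Suppose $g<d_f-d_e\le2g$. Then $\tilde d_e<\tilde d_f$, and so $\delta_e(X)\le\delta_f(X)$. By (2) and (16),

$$(R_YZ)_e-(R_YZ)_f\le2g+w_e+w_f,\qquad w_e=|r_e(X)|+Cm_e .$$

With the signs chosen in (22), this gives $(A^+Z)_{i\alpha}\le b_i$ and $(A^-Z)_{i\alpha}\ge-b_i$, where

$$b_i=\frac1{n^3g}\sum_{jkl}\chi_{ijkl}\,(2g+w_{ij}+w_{kl}).$$

Therefore

$$|(AZ)_{i\alpha}|\le b_i+|(E^+Z)_{i\alpha}|+|(E^-Z)_{i\alpha}|.\tag{23}$$

For small $g$, Lemma 4 now gives $t^2\le Cn^{-1}\sum b_i^2$. Apply Cauchy-Schwarz to $b_i$, using Lemma 3(d), and sum over $i$. By Lemma 3(c), each $w_e^2$ occurs at most $C(n^2g+L^2)$ times. We find

$$t^2\le Cg^2+C\Big(1+\frac{L^2}{n^2g}\Big)\big(\sigma(X)+\|m\|^2\big).\tag{24}$$

Choose $g$ between $c_1t/2$ and $c_1t$, with $c_1$ so small that the first term is at most $t^2/2$. This $g$ is admissible if $C_0$ is large and $a_0$ is small. Then $\sigma(X)+\|m\|^2\ge ct^2\lambda(t)$.

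It remains to show that $\|m\|^2$ is negligible. Because $t\ge g_*$, we have $L/n\le\lambda(t)/L$. If $\lambda(t)=1$, we use $\sqrt a\le\sqrt{a_0}$. Otherwise $a\le\sqrt n\,t$ gives $\sqrt a\le n^{-1/4}\lambda(t)$. By (17),

$$\|m\|^2\le C\,(\sqrt{a_0}+1/L)\,t^2\lambda(t).$$

For small $a_0$ this proves both parts of (21). Q.E.D.

The bound is quadratic in the error down to $L^2/n^2$, and cubic below that. It cannot be continued much beyond $g_*$. By (13), if $g$ is much smaller than $n^{-3}$, then most points take part in no near tie of width $g$. All these points can be moved by $g/4$ without creating any stress.

## 7. Sequences Generated by the Algorithm

Theorem 2 can only be used as long as no single point strays. The next lemma shows that none does.

**Lemma 5:** *If $a_0$ is small enough, there is a constant $\tau_1>0$ such that $a(X)\le a_0$ and $t(X)+\nu\le\tau_1$ imply*

$$a(\Gamma(X))\le a_0,\qquad t(\Gamma(X))\le C(t(X)+\nu).$$

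*Proof:* Let $X=Y+Z$ be aligned. Put $t=t(X)$, $W=\Gamma(X)-Y$ and $h=\Delta(X)-d$. Lemma 1 gives $\eta^2(W)\le t^2+(\|q\|+\nu)^2$, and so $\eta(W)\le C(t+\nu)$. By (15) it suffices to show that $|W|_\infty\le(1-c)a_0$.

Row $i$ of $W$ is

$$\frac1n\sum_jd_{ij}\{u_{ij}(X)-u_{ij}\}+\frac1n\sum_jh_{ij}u_{ij}(X).\tag{25}$$

By (16), (17) and Lemma 3(a), the first sum has length at most

$$(1-c)a_0+t+Ca_0(\sqrt{a_0}+L/n).$$

For the second sum, nonexpansiveness gives $\|h\|\le t+2\nu$ and $|h_e|\le2a_0+2\nu\le1$. Divide the range from zero to the diameter of $\Omega$ into equal intervals of a fixed length $\beta$, and let $\tau_1<\beta/2$. By the law of large numbers, each interval contains at least $\gamma N$ distances, for some $\gamma=\gamma(\beta)>0$. So each contains a $d_f$ with $|h_f|\le\|h\|/\sqrt\gamma$.

Suppose $d_e$ is not in the first two or the last two intervals. Then $\delta_e(X)$ lies between the disparities of two such pairs $f$, taken two intervals lower and two intervals higher. Hence $|h_e|\le3\beta+\|h\|/\sqrt\gamma$. Lemma 3(b) takes care of the four extreme intervals, and we obtain

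$$\frac1n\sum_j|h_{ij}|\le C(\beta+L/n)+(t+2\nu)/\sqrt\gamma .$$

Now choose $a_0$, then $\beta$, and then $\tau_1$ small enough. Q.E.D.

**Theorem 3:** *There are constants $\tau>0$ and $\kappa_0<1$, depending only on $\mu$, with the following property. If the noise level is $\nu\le\tau$, and $a(X_0)\le\tau$, then for all $k$ we have $a(X_k)\le a_0$ and*

$$t_k\le\max\big\{\kappa_0^k\,t_0,\;C(\nu+L^2/n^2)\big\}.\tag{26}$$

*Proof:* Suppose $X_k$ satisfies the conditions of Lemma 5, and align it. If $t_k\ge C_1(\nu+L^2/n^2)$, with $C_1$ large, then Theorem 2 gives $\sigma\ge ct_k^2$ and $\|q\|+\nu\le\sqrt\sigma/4$. By Lemma 1,

$$\eta^2(\Gamma(X_k)-Y)\le t_k^2-\sigma/2.\tag{27}$$

For small $\tau_1$, (15) then gives $t_{k+1}\le\kappa_0t_k$. In the other case, Lemma 5 gives $t_{k+1}\le C(\nu+L^2/n^2)$. If $\tau$ is small enough, the conditions of Lemma 5 hold at the start and are preserved in both cases. The result follows by induction. Q.E.D.

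Thus $O(\log n)$ iterations bring the error down to the order of $\nu+L^2/n^2$. Each iteration takes $O(n^2)$ operations, and the blocks may change at every step.

The theorem asks only for a start of fixed accuracy. We obtain one by classical scaling of path lengths in a neighborhood graph, a device familiar from Tenenbaum, de Silva and Langford (2000).

**Theorem 4:** *There is a constant $c_2>0$ with the following property. Let $1/L\le\beta\le c_2$ and $\nu\le c_2\beta^{1/p}$. Form the graph whose edges are the first $\lceil\beta N\rceil$ pairs in the order. Let $X_0$ be the $p$-dimensional classical scaling solution for the numbers $n_{ij}$ of edges on shortest paths. Then $\nu\le\tau$ and $a(X_0)\le\tau$.*

*Proof:* By convexity, a ball with center in $\Omega$ and radius $s$ below the diameter has measure of exact order $s^p$. So, with probability tending to one, every point of $\Omega$ is within $1/L$ of a sample point. By Chebyshev's inequality, applied at powers of two, the fraction of distances below $s$ is also of exact order $s^p$, for all such $s\ge1/L$. The largest value $\rho$ of $\tilde d$ on an edge is therefore of exact order $\beta^{1/p}$.

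Edges have length at most $\rho+\nu$, and all pairs closer than $\rho-\nu$ are edges. Place points on the segment from $y_i$ to $y_j$, at most $\rho-\nu-3/L$ apart, and replace them by nearby sample points. This gives a path, and shows that

$$|\rho n_{ij}-d_{ij}|\le\xi=C\{\rho+(\nu+1/L)/\rho\}.$$

Here $\xi$ is as small as we please if $c_2$ is small.

We may scale $\rho n_{ij}$ instead of $n_{ij}$. Classical scaling then factors a matrix $B=YY'+E$, where $E$ has elements $O(\xi)$. By Lemma 3(a), the eigenvalues of $X_0'X_0$ are of exact order $n$. Since $X_0=BX_0(X_0'X_0)^{-1}$, we have

$$|X_0-YJ|_\infty\le C\xi,\qquad J=Y'X_0(X_0'X_0)^{-1}.$$

Also $\|X_0X_0'-YY'\|\le2\|E\|\le Cn\xi$, so that $JJ'=I+O(\xi)$. Thus $J$ is within $O(\xi)$ of an orthogonal matrix, and (15) gives $a(X_0)\le C\xi$. Q.E.D.

For exact data we can take $\beta=1/L$. The start then uses nothing but the rank order and the dimension.

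## 8. Rate of Convergence

In this section the data are exact, and $t_*=C_0L^4/n^3$. Once the largest error is well below $n^{-2}$, most residuals vanish. This is what slows the algorithm down.

**Lemma 6:** *If $|X-Y|_\infty\le a$, with $a\ge g_*$, then $|r_e(X)|\le4a$ for all $e$, and*

$$|G(X)|_\infty\le Cn^2a^2L^2,\qquad\eta^2(G(X))\le Cn^2aL^2\,\sigma(X).\tag{28}$$

*Proof:* Both $D(X)$ and $\Delta(X)$ are within $2a$ of $d$ in the maximum norm. If $r_e\ne0$, then $d_e(X)$ is out of order with some $d_f(X)$, and so $|d_e-d_f|\le4a$. By Lemma 3(d), each point has at most $b=Cn^3aL^2$ nonzero residuals. From (5) we get $|G|_\infty\le4ab/n$ and, by Cauchy-Schwarz, $\eta^2(G)\le2b\sigma/n$. Q.E.D.

**Theorem 5:** *Suppose the data are exact and $a=a(X_0)\le\tau$.*

(a) *If $t_k\ge t_*$, then $t_{k+1}\le\{1-c\lambda(t_k)\}\,t_k$. The first $k_*$ with $t_{k_*}\le t_*$ satisfies $k_*\le Cn/L^2$.*

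(b) *If $a\ge g_*$, then $t_k\ge t_0/2$ for all $k\le c\,t_0/(n^2a^2L^2)$.*

*Proof:* By Theorem 3, we can apply Theorem 2 whenever $t_k\ge t_*$. Thus (27) holds with $\sigma\ge ct_k^2\lambda(t_k)$. The factor $1+Ct_k^2$ in (15) is absorbed, because $t_k^2/\lambda(t_k)$ is small. After $O(L)$ steps we have $t_k\le L^2/n^2$. From then on $1/t_k$ increases by at least $cn^2/L^2$ in each step. This proves (a).

For (b), let $W_0$ be the aligned start, and let $W_{k+1}=\Gamma(W_k)$. As long as $|W_k-Y|_\infty\le2a$, each point moves at most $Cn^2a^2L^2$ per step. By induction, in the stated number of steps each point moves at most $t_0/8\le a$. Hence $\eta(W_k-W_0)\le t_0/4$. Put $s=t_0/\eta(Y)$, which is small. The smallest angle with $Y$ was $\arctan s$, and it has changed by at most $\arcsin(s/4)$. So its tangent is still at least $s/2$. Q.E.D.

For every small $t_0$ there are starts with $a\le Ct_0$. An example is $Y+Z$, with $Z$ a multiple of $Y(Y'Y)^{-1}\mathrm{diag}(1,-1,0,\dots,0)$. For $Ct_*\le t\le n^{-2}$, the worst-case number of iterations needed to halve an error $t$ is therefore $1/(n^2t)$, within a factor $CL^2$ either way.

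We now come to the last stage. The linear bound uses an interior point of the constraints, an idea that goes back to the analysis of projection methods by Gubin, Polyak and Raik (1967).

**Theorem 6:** *Suppose the data are exact and $a(X_0)\le\tau$. Then $X_k$ converges to a configuration $X_\infty$ with zero stress. For all $k\ge k_*$,*

$$t_k\le2t_*,\qquad S_{k+1}\le(1-cn^{-4}L^{-10})\,S_k.\tag{29}$$

*If $S_{k_*}>0$, then $S_k>0$ for all $k$, the blocks of the monotone regression are not constant in any neighborhood of $X_\infty$, and $\varepsilon_{k+1}/\varepsilon_k$ converges to a level $\kappa$. For each fixed $\zeta>0$ and large $n$,*

$$1-n^{-1+\zeta}\le\kappa\le1-cn^{-4}L^{-10}.\tag{30}$$

*Proof:* Let $W_0$ be the aligned version of $X_{k_*}$, and let $W_{j+1}=\Gamma(W_j)$. Write $\sigma_j$, $r_j$ and $G_j$ for the values at $W_j$. Put $\gamma=1/(n^4L)$.

Suppose $\eta(W_j-Y)\le t_*$. By (16), $|q_e|\le Cnt_*^2/d_e$, and $nt_*^2=o(\gamma)$. By Lemma 3(e), consecutive elements of $d-q$ therefore increase by at least $c\gamma$. So $d-q$ stays in $K$ when we add $c\gamma/2$ times the vector of signs of $r_j$. By (3),

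$$\langle r_j,d-q\rangle\le-c\gamma N^{-1}\sum_e|(r_j)_e|\le-c\gamma\sqrt{\sigma_j}/n .$$

The equality in (9a) now gives

$$\langle G_j,W_j-Y\rangle\ge\sigma_j+c\gamma\sqrt{\sigma_j}/n.\tag{31}$$

By (9b), $\eta(W_{j+1}-Y)\le\eta(W_j-Y)$. So the supposition holds for all $j$, and $t_k\le2t_*$ by (15).

Cauchy-Schwarz in (31) gives

$$\eta^2(G_j)\ge c\gamma^2\sigma_j/(nt_*)^2\ge cn^{-4}L^{-10}\sigma_j .$$

By (8), $\sigma_{j+1}\le(1-cn^{-4}L^{-10})\sigma_j$. Also $\eta^2(W_{j+1})\ge\eta^2(W_j)-2\sigma_j$, and $\sigma_j\le t_*^2=o(n^{-4}L^{-10})$. This proves (29).

Since $\eta(G_j)\le\sqrt{\sigma_j}$, the $W_j$ converge geometrically to some $W_\infty$ with zero stress. Its points are distinct, by Lemma 3(e). Apart from one fixed orthogonal transformation, $X_{k_*+j+1}=\Phi(W_j)$. So $X_k$ converges as well.

Now let $\sigma_j>0$. The vector $D(W_{j+1})$ exceeds $D(W_j)-R_{W_j}G_j$, in element $e$, by an amount between zero and $d_e^2(G_j)/(2d_e(W_j))$. By Lemmas 6 and 3(e), $|(r_j)_e|\le d_e(W_j)$. Using (3) we find

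$$\sqrt{\sigma_j\sigma_{j+1}}\ge\langle r_j,D(W_{j+1})\rangle\ge\sigma_j-2\eta^2(G_j).\tag{32}$$

Lemma 6, with $a=\sqrt n\,t_*$, gives $\eta^2(G_j)=o(\sigma_j)$. So $\sigma_{j+1}>0$.

Thus, if $S_{k_*}>0$, every $W_j$ has a block with more than one pair. On the other hand,

$$D\big(W_\infty+s(Y-W_\infty)\big)=(1-s)D(W_\infty)+s(d-q)+O(s^2)$$

is strictly increasing for small $s>0$. So the blocks are not constant near the limit.

Theorem 1 applies. Up to constants that may depend on $n$, the distance from $X_{k_*+j+1}$ to the limit lies between $\sqrt{\sigma_{j+1}}$ and $\sqrt{\sigma_j}$. Hence $\kappa=\lim\sigma_j^{1/(2j)}$. This gives the upper bound in (30), and the convergence of $\varepsilon_{k+1}/\varepsilon_k$.

For the lower bound we need the largest error of the limit. Let $Y+Z$ be its aligned version. Use (23) with the power of two $g$ in $[g_*,2g_*)$; the derivation of (23) did not require a lower bound on $t$. Now $r=0$, and $m_e\le Cnt_*^2n^{3/2}\le g$. So $b_i\le Cg$. Since $H$ is bounded and $\eta(Z)\le2t_*$, (19) and (23) give

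$$|z_i|\le C\big\{g_*+|(E^+Z)_i|+|(E^-Z)_i|\big\}.\tag{33}$$

For this $g$ the spectral norms of $E^\pm$ tend to zero. Their absolute row sums are bounded, by Lemma 3(d). By Riesz-Thorin interpolation, their norms on $\ell^s$ tend to zero for each fixed $s\ge2$. Taking $\ell^s$ norms in (33), we get $|Z|_\infty\le Cn^{1/s}g_*$.

Apply to all $W_j$ the similarity that aligns the limit. For all large $j$, Lemma 6 then gives $\eta^2(G_j)\le Cn^{-1+1/s}L^6\sigma_j$. With $s>1/\zeta$, inequality (32) proves the lower bound. Q.E.D.

De Leeuw (1988) argued that step-size procedures generally gain a factor of about two. In the second stage the gain can be much larger, as the step size of Polyak (1969) shows. We do not claim that this step decreases the stress.

**Corollary:** *Suppose the data are exact and $t(X_0)\le L^2/n^2$. Then the iteration*

$$X\mapsto X-\frac{\sigma(X)}{\eta^2(G(X))}\,G(X)$$

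*reaches an error of at most $t_*$ within $Cn^{1/2}L^5$ steps. For some of these starts, algorithm (7) needs at least $cn/L^6$ steps.*

*Proof:* Let $X=Y+Z$ be aligned, with $t_*\le t\le L^2/n^2$. Then $a(X)\le\sqrt n\,t\le a_0$. By (9a) and (21), $\langle G,Z\rangle\ge3\sigma/4$. The step therefore decreases $\eta^2(Z)$ by at least $\sigma^2/(2\eta^2(G))$. By (21) and (28), this is at least $ct^2n^{-1/2}L^{-4}$. With (15) this proves the first claim. The second is Theorem 5(b), with $t_0=3t_*$ and $a\le Ct_0$. Q.E.D.

## 9. Summary and Conclusions

For exact rank orders from our random model, nonmetric majorization with the start of Theorem 4 converges to a global minimum, with probability tending to one. The number of iterations is polynomial in $n$, and linear in the number of digits of stress required. The case that de Leeuw had to set aside turns out to be the rule in this model. Unless the algorithm terminates, its limit lies where the blocks change. A level exists there nevertheless, and it tends to one as $n$ grows.

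The level is, however, a poor guide to the cost of recovering the configuration. It describes a stage in which the points are already correct to about $n^{-3}$. The reduction of the error from a constant to $L^2/n^2$ takes only $O(\log n)$ iterations.

Several questions remain. We have not determined the order of $1-\kappa$ within the bounds (30). For noisy data we have shown geometric approach to a neighborhood of the true configuration, but not convergence to a global minimum. Our constants come partly from compactness arguments, and are not explicit. Finally, we have proved nothing about random starts, or about clustered data whose support is not connected.
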